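# Sharp Support-Change Bounds for Proximal Iterative Hard Thresholding on Well-Conditioned Sparse Group $\ell_0$-Regularized Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, and later Ye and Li, bounded the number of support changes of proximal iterative hard thresholding by a normalized objective gap $R$. We determine how far this bound can be improved for strongly convex losses in large dimension $n$, with the condition number (any value above one) and the normalized step size (any value below one) held fixed. Let $\lambda$ and $\mu$ be the element-wise and group penalty parameters. Without constraints, for $q$ equal groups of size at least two and $R\le2^n$, the worst case is $\Theta(n+q\mu/\lambda)$ whenever $\mu/\lambda\le n$. Over all ratios up to $2^n$ it is $\Theta(nq)$, against $\Theta(n)$ without the group term. For arbitrary boxes we assume that every nonzero group has norm at least the group threshold, which holds automatically when $\mu=0$. For $R\ge n$, the worst case then lies between $Re^{-C\mathcal D}$ and $CRe^{-c\mathcal D}$, where $\mathcal D=\ln R/\ln(2+n/\ln R)$. All lower bounds are attained by least squares problems started at the origin.

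## 1 Introduction

Hard thresholding is a basic tool of sparse optimization [1]. Once the support of its iterates stops changing, it reduces to a projected gradient method, which is well understood. The combinatorial part of its cost is the number of support changes made before that time.

We study this number for the problem

$$\min_{x\in\Omega}\ \phi(x):=f(x)+\lambda\|x\|_0+\mu\|x\|_{2,0},\qquad \Omega:=\{x\in\mathbb R^n\mid -l\le x\le u\}. \tag{1.1}$$

Here $\lambda>0$, $\mu\ge0$, $l,u\in[0,\infty]^n$ and $\Omega\ne\{0\}$. The groups $G_1,\dots,G_q$ partition the coordinates, and $\|x\|_{2,0}$ counts the groups on which $x$ is nonzero.

We fix $0<\ell<L$ and a step size $0<\tau<1/L$. Throughout, $f$ is $\ell$-strongly convex and has an $L$-Lipschitz gradient. Positive constants $c,C,C_i,n_0$, and those implicit in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $\tau\ell$ and $\tau L$.

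### 1.1 Upper Bounds for Hard Thresholding

For $\mu=0$, Lu [2] analyzed the proximal iterative hard thresholding method (PIHT). Ye and Li [3, Theorem 3.2] carried his bound on support changes over to (1.1), for a method they call PIHT-SGB. Let $\delta$ be the smallest positive number among $\sqrt{2\tau\lambda}$ and the $l_i,u_i$. Let $N$ be the number of support changes of a run $\{x^k\}$, and let $\phi^*=\lim_k\phi(x^k)$. We say that the run has *budget* $R$ if

$$\frac{2(\phi(x^0)-\phi^*)}{\delta^2(1/\tau-L)}\le R. \tag{1.2}$$

The bound of [2, 3] is $N\le R$, up to one extra change at the first step.

Other methods for the sparse group problem include mixed thresholding with continuation [4] and difference-of-convex algorithms [5]. Finite identification of the support is also known for accelerated and more general proximal methods [6, 7, 8]. We are not aware of an earlier result that determines the order of $N$ for (1.1).

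### 1.2 Long Trajectories in Related Models

The Lasso path can have exponentially many pieces [9]. Closer to our examples are the exponential transients of symmetric threshold networks, due to Haken and Luby [10] and Goles and Martínez [11]; see also Orponen [12]. From that literature we take the idea of nesting counters on separated scales, so that a symmetric coupling acts mainly in one direction.

Sharp bounds for (1.1) need more than this idea. The coupling must be small in spectral norm, and the squared ratio of consecutive scales may only be linear in the length of a counter. Without a box, the variables are also continuous rather than binary.

This paper makes three contributions. They concern the exact proximal gradient iteration for (1.1). On every example that we construct, it coincides with PIHT-SGB as stated in [3].

Firstly, we prove a local inequality that does not involve the objective gap (Lemma 3.1). On any time interval, the sum of squared step lengths is controlled by the first step and by the thresholds crossed, each counted only once.

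Secondly, we show that the costs of the two penalties multiply. Let $\Omega=\mathbb R^n$, let the groups have equal size at least two, and let $n$ be large. Among runs with budget $2^n$, the largest value of $N$ is

$$\Theta\big(n+q\mu/\lambda\big)\quad\text{for each ratio } 0\le\mu/\lambda\le n.$$

Over all ratios $\mu/\lambda\le2^n$ it is $\Theta(nq)$ (Theorems 3.2 and 4.1).

Thirdly, we find the order of the best possible improvement in the exponent of $R$ for arbitrary boxes. Call a run *regular* if every nonzero group of every $x^k$, $k\ge1$, has norm at least $\sqrt{2\tau\mu}$. This includes all runs with $\mu=0$ and all runs that agree with PIHT-SGB. Let $\mathcal N(n,R)$ be the largest $N$ over regular runs in dimension $n$ with budget $R$. For $R\ge n\ge n_0$, Theorems 3.4 and 4.3 give

$$R\,e^{-C\mathcal D}\le\mathcal N(n,R)\le CR\,e^{-c\mathcal D},\qquad \mathcal D:=\frac{\ln R}{\ln(2+n/\ln R)}. \tag{1.3}$$

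For $n\le R\le e^{\sqrt n}$, the bound $R$ therefore improves to $R^{1-\Theta(1/\ln n)}$, up to a constant factor, and no further. The same examples show that a box can force exponentially many support changes at any condition number above one.

Section 2 describes the proximal operator and its jumps. Section 3 proves the upper bounds, and Section 4 constructs the matching examples. Section 5 concludes.

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $[m]=\{1,\dots,m\}$ and $t_+=\max\{t,0\}$. The projection onto $\Omega$ is $\Pi_\Omega$, and $G$ denotes a generic group. We put

$$\nu=\sqrt{2\tau\lambda},\qquad r=\mu/\lambda,\qquad s_\tau(x)=x-\tau\nabla f(x).$$

Step $k$ leads from $x^k$ to $x^{k+1}$, and $\Delta^k=x^{k+1}-x^k$.

## 2 Proximal Operator and Solution Method

In this section, we specify the iteration and show that its proximal map is nonexpansive apart from jumps of known sizes.

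### 2.1 Proximal operator

For $s\in\mathbb R^n$, let $\Gamma_i(s)=s_i^2-(\Pi_\Omega(s)-s)_i^2$. Since $0\in\Omega$, we have $\Gamma_i(s)\ge(\Pi_\Omega(s))_i^2$. Define $z_i=(\Pi_\Omega(s))_i$ if $\Gamma_i(s)>\nu^2$, and $z_i=0$ otherwise. Define $\mathbf T(s)_G=z_G$ if

$$\sum_{i\in G}\big(\Gamma_i(s)-\nu^2\big)_+>2\tau\mu, \tag{2.1}$$

and $\mathbf T(s)_G=0$ otherwise. The next calculation is standard; compare [2, 13].

**Proposition 2.1.** *The point $\mathbf T(s)$ minimizes $\frac12\|y-s\|^2+\tau\lambda\|y\|_0+\tau\mu\|y\|_{2,0}$ over $y\in\Omega$.*

*Proof.* The problem separates over groups. The gain $\|s_G\|^2-\|y_G-s_G\|^2-\nu^2\|y_G\|_0$ separates over coordinates. It is maximized at $z_G$, where it equals the left side of (2.1). A nonzero block costs a further $2\tau\mu$. ∎

To describe the jumps of $\mathbf T$, put $\delta_i^+=\min\{u_i,\nu\}$ and $\delta_i^-=\min\{l_i,\nu\}$.

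**Definition 1** (switches). A *switch* is one of the statements "$x_i>0$", "$x_i<0$" and "$x_G\ne0$". Their *weights* are $(\delta_i^+)^2$, $(\delta_i^-)^2$ and $2\tau\mu$, respectively. We write $w_\omega$ for the weight of a switch $\omega$, and $w(x,x')$ for the total weight of the switches on which $x$ and $x'$ disagree.

There are at most $3n$ switches.

**Lemma 2.2.** *Let $x=\mathbf T(s)$ and $x'=\mathbf T(s')$. Each positive $x_i$ is at least $\delta_i^+$, and each negative $x_i$ is at most $-\delta_i^-$. Moreover,*

$$\|x-x'\|\le\|s-s'\|+2\sqrt{w(x,x')}.$$

*Proof.* Let $e$ be the projection onto $[-\nu,\nu]^n$, and put $g(s)=\Pi_\Omega(s)-e(\Pi_\Omega(s))$. The map $g$ is a projection followed by soft thresholding, so it is nonexpansive.

Suppose $s_i\ge0$. If $u_i>\nu$, then $z_i\neq0$ exactly when $s_i>\nu$. If $u_i\le\nu$, then $g_i(s)=0$ and $z_i\in\{0,u_i\}$. The case $s_i\le0$ is symmetric. Hence $z=g(s)+e(z)$, and $e_i(z)$ equals $\delta_i^+$, $0$ or $-\delta_i^-$ according to the sign of $z_i$. This proves the first claim.

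We also have $g_i(s)^2\le((\Pi_\Omega(s))_i^2-\nu^2)_+\le(\Gamma_i(s)-\nu^2)_+$. Thus $x_G=0$ implies $\|g_G(s)\|^2\le2\tau\mu$. If $x_G$ and $x'_G$ are not both zero, it follows that

$$x_G-x'_G=\big(g_G(s)-g_G(s')\big)+\big(e_G(x)-e_G(x')\big)+v_G,$$

where $v_G=0$ if both blocks are nonzero, and $\|v_G\|^2\le2\tau\mu$ otherwise.

Let $w_1$ and $w_2$ be the contributions of coordinate and group switches to $w(x,x')$. The triangle inequality gives $\|x-x'\|\le\|s-s'\|+\sqrt{2w_1}+\sqrt{w_2}$, which implies the second claim. ∎

### 2.2 Solution method

A *run* is a sequence generated as follows. For $\mu=0$, this is PIHT with ties resolved in favor of zero.

> **Algorithm 1.** Given $x^0\in\Omega$, compute $x^{k+1}=\mathbf T(s_\tau(x^k))$ for $k=0,1,\dots$

PIHT-SGB is stated in [3] with (2.1) replaced by the test

$$\|z_G\|^2>\nu^2\|z_G\|_0+2\tau\mu. \tag{2.2}$$

This test implies (2.1), but the converse can fail. For $\Omega=[0,1]$, $2\tau\lambda=2\tau\mu=1$ and $s=2$, the unique proximal point is $1$, while (2.2) returns $0$. The analysis in [3] uses exact proximal steps, so we work with Algorithm 1.

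Call $\Omega$ *wide* if every nonzero $l_i$ and $u_i$ exceeds $\sqrt{\nu^2+2\tau\mu}$. The whole space and the nonnegative orthant are wide. On a wide box the two tests agree. Indeed, every nonzero $z_i$ then has $z_i^2>\nu^2$. If some nonzero entry of $z_G$ is at a bound, both tests pass. Otherwise $\Gamma_i(s)=z_i^2$ on the support of $z_G$, and the tests are identical.

**Definition 2** (regular run). A run is *regular* if $\|x^k_G\|^2\ge2\tau\mu$ whenever $k\ge1$ and $x_G^k\ne0$.

A run is regular if $\mu=0$. It is also regular if it agrees with the iteration based on (2.2), and hence whenever $\Omega$ is wide.

A switch *flips* at step $k$ if $x^k$ and $x^{k+1}$ disagree on it. By Lemma 2.2 and Definition 2, a regular run satisfies

$$w(x^k,x^{k+1})\le2\|\Delta^k\|^2\qquad(k\ge1). \tag{2.3}$$

## 3 Complexity Analysis

We first prove the local inequality. We then apply it to wide boxes and to arbitrary boxes.

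### 3.1 A local inequality

The map $s_\tau$ is the gradient of $\frac12\|x\|^2-\tau f(x)$. This function is convex and $\rho$-smooth, where $\rho:=1-\tau\ell<1$. Hence $s_\tau$ is $\rho$-Lipschitz [14, Theorem 2.1.5]. Lemma 2.2 gives

$$\|\Delta^k\|\le\rho\|\Delta^{k-1}\|+2\sqrt{w(x^k,x^{k+1})}\qquad(k\ge1). \tag{3.1}$$

By Proposition 2.1, $x^{k+1}$ minimizes over $\Omega$ the model

$$Q_k(y)=f(x^k)+\langle\nabla f(x^k),y-x^k\rangle+\tfrac1{2\tau}\|y-x^k\|^2+\lambda\|y\|_0+\mu\|y\|_{2,0}.$$

Smoothness and convexity yield the familiar inequalities

$$\phi(x^{k+1})+\tfrac{1-\tau L}{2\tau}\|\Delta^k\|^2\le Q_k(x^{k+1})\le Q_k(y)\le\phi(y)+\tfrac1{2\tau}\|y-x^k\|^2\quad(y\in\Omega). \tag{3.2}$$

Taking $y=x^k$ and summing gives $\sum_k\|\Delta^k\|^2\le R\delta^2$ for a run with budget $R$. A support change at a step $k\ge1$ requires $\|\Delta^k\|\ge\delta$. Thus $N\le1+R$, which is the argument of [2, 3].

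**Lemma 3.1.** *Let $0\le a\le b\le\infty$ with $a$ finite. Suppose that the switches that flip during steps $a+1,\dots,b$, each counted once, have total weight at most $W$. Then*

$$\sum_{k=a}^b\|\Delta^k\|^2\le\frac{\big(\|\Delta^a\|+2\sqrt W\big)^2}{(1-\tau L)(\tau\ell)^2}.$$

*Proof.* It suffices to treat finite $b$. For $a\le k\le b$, we have $w(x^{k+1},x^{a+1})\le W$. By Lemma 2.2,

$$\|x^{k+1}-x^a\|\le\|\Delta^a\|+\rho\|x^k-x^a\|+2\sqrt W.$$

Induction on $k$ gives $\|x^{b+1}-x^a\|\le(\|\Delta^a\|+2\sqrt W)/(\tau\ell)$.

Now use (3.2) with $y=x^{b+1}$ at step $a$, and with $y=x^k$ at each step $a<k\le b$. When these inequalities are added, all objective values cancel. What remains is

$$(1-\tau L)\sum_{k=a}^b\|\Delta^k\|^2\le\|x^{b+1}-x^a\|^2.$$

Combining the two estimates proves the lemma. ∎

### 3.2 Wide boxes

**Theorem 3.2.** *If $\Omega$ is wide, every run with budget $R$ satisfies*

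$$N\le C\Big(\ln(2+R)+n+q\min\{r,\ n+\ln(1+r)\}\Big).$$

*Proof.* Here $\delta=\nu$. The coordinate switches have total weight at most $2n\nu^2$, and each group switch has weight $r\nu^2$. Put $W=(2n+qr)\nu^2$. By (3.1),

$$\|\Delta^k\|\le\rho^k\nu\sqrt R+2\sqrt W/(1-\rho).$$

So $\|\Delta^{k_0}\|=O(\sqrt W)$ for some $1\le k_0=O(\ln(2+R))$. Lemma 3.1 gives

$$\sum_{k\ge k_0}\|\Delta^k\|^2=O(W). \tag{3.3}$$

Therefore $N\le k_0+O(n+qr)$.

It remains to prove the other bound in the minimum when $r>n$. In this case $W\le3qr\nu^2$. By (2.3) and (3.3), only $O(q)$ steps $k\ge k_0$ flip a group switch. Deleting these steps leaves $O(q)$ intervals in which only coordinate switches flip.

By (3.3), the first step of each interval has length $O(\nu\sqrt{nr})$. By (3.1), the step length falls to $O(\nu\sqrt n)$ within $O(\ln(1+r))$ steps, unless the interval ends first. By Lemma 3.1, the rest of the interval contains $O(n)$ support changes. Summing over the intervals finishes the proof. ∎

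### 3.3 Arbitrary boxes

A general box produces switches on many scales. The next lemma shows that light switches can flip often only if heavier switches also flip. Let $N_\omega$ be the number of steps $k\ge1$ at which $\omega$ flips, and define

$$\psi_S(t)=\min\{t,\sqrt{St}\}.$$

This function is nondecreasing in $S$ and in $t$. It is concave in $t$ and vanishes at $0$, so it is subadditive.

**Lemma 3.3.** *Consider a regular run and a number $w>0$. Call a switch light if its weight is at most $w$, and heavy otherwise. Put*

$$S=w+\sum_{\omega\text{ light}}w_\omega,\qquad \Phi=\sum_{\omega\text{ light}}N_\omega w_\omega,\qquad \Psi=\sum_{\omega\text{ heavy}}N_\omega\psi_S(w_\omega).$$

*Then $\Phi\le C_0\big(\Psi+S+\sqrt S\,\|\Delta^0\|\big)$.*

*Proof.* For $k\ge1$, let $\Lambda_k$ be the total weight of the heavy switches that flip at step $k$. Subadditivity gives $\sum_k\psi_S(\Lambda_k)\le\Psi$.

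Put $\xi_0=\|\Delta^0\|$, and put $\xi_k=2\psi_S(\Lambda_k)/\sqrt S$ for $k\ge1$. Then $2\sqrt{S+\Lambda_k}\le4\sqrt S+\xi_k$, so (3.1) yields

$$\|\Delta^k\|\le\frac{4\sqrt S}{1-\rho}+\sum_{j=0}^k\rho^{k-j}\xi_j.$$

Call step $k$ *long* if $\|\Delta^k\|>5\sqrt S/(1-\rho)$. Summing the last term over $k$ shows that the number of long steps is at most

$$\frac1{\sqrt S}\sum_j\xi_j\le\frac{\|\Delta^0\|}{\sqrt S}+\frac{2\Psi}S.$$

Next, scan the steps $k=1,2,\dots$, and *mark* a step whenever the sum of the $\Lambda_k$ since the previous mark reaches $S$. By subadditivity, each completed block contributes at least $S$ to $\sum_k\psi_S(\Lambda_k)$. So at most $\Psi/S$ steps are marked.

Delete the long steps and the marked steps from $\{1,2,\dots\}$. Each deleted step contributes at most $S$ to $\Phi$. The remaining steps form at most $1+\|\Delta^0\|/\sqrt S+3\Psi/S$ intervals. Each interval begins with a step of length $O(\sqrt S)$, and the distinct switches that flip in it have total weight at most $2S$. By Lemma 3.1 and (2.3), it contributes $O(S)$ to $\Phi$. Adding these contributions proves the lemma. ∎

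**Theorem 3.4.** *Every regular run with budget $R\ge2$ satisfies $N\le CRe^{-c\mathcal D}$, where $\mathcal D$ is defined in (1.3).*

*Proof.* On the range $2\le R<(4n)^4$, the quantity $\mathcal D$ is bounded by an absolute constant, and the bound $N\le1+R$ suffices. So assume $R\ge(4n)^4$.

Define $F(t)=\sum_\omega N_\omega\psi_t(w_\omega)$. This function is nondecreasing, and $F\le2R\delta^2$ by (2.3). Each support change at a step $k\ge1$ flips a switch of weight at least $\delta^2$. Hence

$$N\le1+F(\delta^2)/\delta^2. \tag{3.4}$$

**Step 1: one contraction.** In the notation of Lemma 3.3, we have $F(S)=\Phi+\Psi$. For a heavy switch,

$$\psi_{w/4}(w_\omega)=\tfrac12\sqrt{ww_\omega}\le\tfrac12\psi_S(w_\omega).$$

Thus $F(w/4)\le F(S)-\Psi/2$. Lemma 3.3 also gives $\Psi\ge F(S)/(C_0+1)-S-\sqrt S\|\Delta^0\|$. With $\gamma=1-1/(2C_0+2)$, we obtain

$$F(w/4)\le\gamma F(S)+\tfrac12\big(S+\sqrt S\,\|\Delta^0\|\big). \tag{3.5}$$

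**Step 2: many separated scales.** Let $\bar j=\lfloor\frac14\log_4R\rfloor\ge1$. For $j\in[\bar j]$, let $t_j=4^j\delta^2$, and let $S_j$ be the value of $S$ for $w=t_j$. Then $S_j\le4nt_j\le R^{1/2}\delta^2$. Since $\|\Delta^0\|\le\delta\sqrt R$, the last term of (3.5) is at most $R^{3/4}\delta^2$ at each of these scales.

Each switch contributes at most $4/3$ to $\sum_jS_j/t_j$, by a geometric series. This sum is therefore at most $\bar j+4n$. So at least half of the indices satisfy $S_j\le\beta t_j$, where $\beta=2+8n/\bar j$.

Put $a=\lceil\log_4\beta\rceil+1$. Among these indices, keep the first one and every $a$-th one after it. We obtain $j_1<\dots<j_m$ with

$$S_{j_i}\le t_{j_{i+1}}/4\quad(i<m),\qquad m\ge\frac{\bar j}{2a}\ge c\,\mathcal D.$$

Applying (3.5) successively at these scales gives

$$F(\delta^2)\le F(t_{j_1}/4)\le2\gamma^mR\delta^2+\frac{R^{3/4}\delta^2}{1-\gamma}.$$

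The theorem now follows from (3.4) and $\mathcal D\le\ln R/\ln2$. ∎

## 4 Worst-Case Examples

In this section, we construct two families of examples, E1 and E2. Both have $f(x)=\frac12\|Ax-b\|^2$ with $\ell I\preceq A^\top A\preceq LI$, and both start at $x^0=0$. Since $L/\ell$ may be arbitrarily close to one, the columns of $A$ may be nearly orthogonal.

### 4.1 Networks as least squares problems

Put $\theta=\tau(L+\ell)/2\in(0,1)$. For each coordinate $v$, we will specify a *scale* $a_v>0$, an *offset* $o_v$, and an affine *field*

$$h_v(y)=h_v(0)+\sum_{v'}W_{vv'}y_{v'}.$$

Suppose that the matrix $J_{vv'}=a_vW_{vv'}/a_{v'}$ is symmetric and that $\|J\|\le\tau(L-\ell)/2$. Define

$$A=\big((\theta I-J)/\tau\big)^{1/2},\qquad \hat b_v=o_v+a_vh_v(0),\qquad b=\tau^{-1}A^{-1}\hat b.$$

Then $\ell I\preceq A^\top A\preceq LI$. In the variables $y_v=x_v/a_v$, we have

$$(s_\tau(x))_v=o_v+a_v\big((1-\theta)y_v+h_v(y)\big),\qquad \tau\big(f(0)-f(x)\big)\le\hat b^\top x. \tag{4.1}$$

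Both families use sign matrices of small norm. For $m\le M$, there is $H\in\{\pm1\}^{M\times m}$ with $\|H\|\le\sqrt{2M}$: take a submatrix of a Sylvester–Hadamard matrix whose order lies in $[M,2M)$. The columns of $H$ let us reuse one chain of variables $m$ times while keeping $\|J\|$ small.

Below, $\epsilon>0$ is a sufficiently small constant depending only on $\tau\ell$ and $\tau L$. Constants in terms of the form $O(\epsilon^j)$ do not depend on $\epsilon$.

### 4.2 Two penalties without constraints

**Theorem 4.1.** *Let $\Omega=\mathbb R^n$, and let the $q$ groups have equal size at least two. For any $\lambda>0$ and $0\le\mu\le n\lambda$, there is a least squares run from the origin with budget $C(n+qr)$ and*

$$N\ge c\,(n+qr).$$

Thus the bound of [2, 3] and the bound of Theorem 3.2 are attained simultaneously, up to constant factors.

Put $V=1+r$ and $U=\nu\sqrt V$. All offsets are zero, and unused coordinates have scale $\nu$ and field zero.

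Each of the first $\lfloor q/2\rfloor$ groups holds at most one *coarse* variable, of scale $U$. The rest of that group is unused, so the coarse variable is kept exactly when $|s_v|>U$.

Each remaining group holds an *anchor*, of scale $U$ and constant field $2$. The anchor makes (2.1) hold at every step. The other coordinates of these groups, at least $n/4$ in total, are available as *fine* variables of scale $\nu$. A fine variable is kept exactly when $|s_v|>\nu$.

By (4.1), every variable therefore obeys

$$y_v^+=\operatorname{ht}\big((1-\theta)y_v+h_v(y)\big),\qquad \operatorname{ht}(t)=\begin{cases}t,&|t|>1,\\0,&|t|\le1.\end{cases} \tag{4.2}$$

**E1.** Set

$$K=\lceil\epsilon^{-4}\rceil,\qquad P=\Big\lfloor\frac q{10K+4}\Big\rfloor,\qquad m=\lfloor\epsilon^2V\rfloor,$$

and suppose that $P,m\ge1$. Then $\zeta:=m/V$ lies in $[\epsilon^2/2,\epsilon^2]$. The run will have $P$ rounds. In each round, a coarse variable starts a cascade of fine variables and is switched off only after the cascade has passed its midpoint.

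Arrange the coarse variables on a line, round after round. Each round consists, in order, of $K$ *raising clocks*, one *driver*, one *gate*, $K$ *lowering clocks* and $3K$ *waiting clocks*. Consecutive variables on the line are *linked*, except that a driver is not linked to its predecessor.

Let $\Sigma_v$ be the sum of the variables linked to $v$, with $1$ added for the very first clock. Write $D_i$ for the value of the driver of round $i$. Put $\chi_v=1,-1,0$ for raising, lowering and waiting clocks, respectively.

The fine variables are $y_{j,t,\sigma}$, with *bank* $j\in[\lceil P/m\rceil]$, *layer* $t\in[m]$ and sign $\sigma=\pm1$. Put $Y_{j,t}=y_{j,t,+}+y_{j,t,-}$, with $Y_{j,0}=1$ and $Y_{j,m+1}=0$. Round $i$ uses bank $j(i)=\lceil i/m\rceil$. There are at most $q/2$ coarse variables and at most $2P+2m\le n/4$ fine variables, so all of them fit.

Take $H\in\{\pm1\}^{m\times m}$ with $\|H\|\le\sqrt{2m}$, and read its column index modulo $m$. Define

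$$\alpha=\frac{\theta(2-\theta)}4,\qquad \vartheta=\frac2\theta+\frac{3\alpha\zeta}{4\theta^2},\qquad B_i=\frac\alpha V\sum_{t,\sigma}\sigma H_{ti}\,y_{j(i),t,\sigma}.$$

The choice of $\alpha$ gives $\theta/2+2\alpha/\theta=1$. The fields are

$$\begin{aligned}
\text{clock of round }i:\quad&h_v=1+\epsilon^3\big(\Sigma_v-\tfrac12\big)+\tfrac{2\theta}K\chi_vD_i,\\
\text{gate}:\quad&h_v=1+\epsilon^3(\Sigma_v-\vartheta),\\
\text{driver of round }i:\quad&h_v=\epsilon^3\Sigma_v+\tfrac{2\theta}K\textstyle\sum_{\text{clocks }v'\text{ of round }i}\chi_{v'}y_{v'}+B_i,\\
\text{fine variable}:\quad&h_{j,t,\sigma}=\tfrac\theta2+\epsilon\big(Y_{j,t-1}+Y_{j,t+1}-\tfrac12\big)+\alpha\sigma\textstyle\sum_{i:\,j(i)=j}H_{ti}D_i.
\end{aligned}$$

The matrix $J$ is symmetric. In particular, both entries joining driver $i$ to the fine variable $(j(i),t,\sigma)$ equal $\alpha\sigma H_{ti}/\sqrt V$. It is the sum of four parts:

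- the links, of norm at most $2\epsilon^3$;
- the clock–driver couplings, of norm $2\theta\sqrt{2/K}$;
- the couplings between layers, of norm at most $4\epsilon$;
- the driver–bank couplings, of norm at most $\alpha\sqrt2\,\|H\|/\sqrt V\le2\alpha\epsilon$.

Thus $\|J\|=O(\epsilon)$, and Section 4.1 applies.

*Proof of Theorem 4.1.* We first analyze E1. By (4.2), $|y_v^+|\le(1-\theta)|y_v|+|h_v|$. Since nonzero values exceed $1$ in absolute value, this has the following consequence:

$(*)$ If $|y_v|\le3/\theta$, and $|h_v|\le3\theta/4$ during the next $K$ steps, then $y_v=0$ after these steps. It remains zero while $|h_v|\le1$.

We say that a clock or gate *fires* at the first time at which it is nonzero. Let $k_i$ and $k_i'$ be the firing times of the first clock and of the gate of round $i$. These times may a priori be infinite, but $k_1=1$.

**Step 1: the rounds do not interfere.** Call a state *tame* if $|y_v|\le3/\theta$ for all $v$ and at most one driver is nonzero. In a tame state, every $B_i$ is $O(\epsilon^2)$, and every clock and gate has field $1+O(\epsilon^3)$.

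The initial state is tame. Suppose that the states at times $0,\dots,k$ are tame. Then the following statements hold up to time $k+1$.

(a) After firing, a clock or gate stays in $(1,\,1/\theta+O(\epsilon^3)]$. From $K$ steps after firing onward, it equals $1/\theta+O(\epsilon^3)$. Both claims follow directly from (4.2).

(b) Every clock other than the first fires exactly one step after its predecessor on the line. Indeed, its field is $1-\epsilon^3/2+O(\epsilon^4)<1$ while its linked variables are zero. Its field exceeds $1$ once its predecessor has fired. A gate therefore fires before its successor, and it does so one step after its driver first exceeds $\vartheta$.

(c) By (a), every driver has $|h_v|\le2+O(\epsilon^2)$, so $|D_i|\le2/\theta+O(\epsilon^2)$. At times up to $k$, at most one driver is nonzero, so every fine field has absolute value at most $1+O(\epsilon)$. Hence every fine variable has absolute value at most $1/\theta+O(\epsilon)$.

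(d) Driver $i$ has field $O(\epsilon^2)$ while no clock of its round has fired. By (b), it is therefore zero through time $k_i$, and $k_i'>k_i$. From time $k_i'+2K$ onward, (a) and (b) show that the raising and lowering clocks cancel up to $O(\epsilon^3)$ in its field. By $(*)$, it is zero from time $k_i'+3K$ onward. Finally, $k_{i+1}=k_i'+4K+1$ by (b).

Statements (a), (c) and (d) show that the state at time $k+1$ is tame; the anchors never exceed $2/\theta$. By induction, (a)–(d) hold at all times.

From time $k_i'+3K$ through time $k_{i+1}$, all drivers vanish, so the fine fields are $\theta/2+O(\epsilon)$. By $(*)$, all fine variables vanish at time $k_{i+1}$. They also vanish at time $k_1=1$.

**Step 2: the gate waits for the cascade.** Suppose $k_i<\infty$, and consider the times $k_i\le k<k_i'$. The lowering clocks of round $i$ are zero, so the field of driver $i$ is at least $-O(\epsilon^2)$. Hence $D_i\ge0$.

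Call the variables $y_{j(i),t,H_{ti}}$, $t\in[m]$, *selected*. Every other fine variable has its field in

$$[\theta-1-O(\epsilon),\ \theta/2+O(\epsilon)]\subset[-1,1],$$

so it stays zero. The selected variables have positive fields and are nonnegative. Thus $B_i$ is $\alpha/V$ times their sum, and $B_i\ge0$.

If $t\ge2$ and both layers adjacent to $t$ are zero, the selected variable in layer $t$ has field at most $1-\epsilon/2+O(\epsilon^2)<1$. So the highest layer reached during the round rises by at most one per step. Each rise changes the support.

As long as this highest layer is at most $m/2$, statement (c) gives $B_i\le\alpha\zeta/(2\theta)+O(\epsilon^3)$. Together with (a) and $\zeta\ge\epsilon^2/2$, this yields

$$D_i\le\frac2\theta+\frac{\alpha\zeta}{2\theta^2}+O(\epsilon^3)<\vartheta.$$

By (b), the gate cannot fire before the round has made more than $m/2$ support changes.

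**Step 3: the gate does fire.** Suppose that $k_i<\infty$ and $k_i'=\infty$. By (a), (b) and $B_i\ge0$, we eventually have $D_i\ge2/\theta-O(\epsilon^3)$. From then on, a selected variable with $Y_{j(i),t-1}\ge1$ has field at least $1+\epsilon/2-O(\epsilon^3)>1$.

By induction on $t$, all selected variables eventually have fields above $1$. Each then has lower limit at least $1/\theta$. Hence $\liminf B_i\ge\alpha\zeta/\theta$, and

$$\liminf D_i\ge\frac2\theta+\frac{\alpha\zeta}{\theta^2}-O(\epsilon^3)>\vartheta.$$

This contradicts (b). All $P$ rounds are therefore completed, and $N\ge Pm/2\ge cqr$.

**Step 4: the remaining cases and the budget.** The preceding steps prove the lower bound when $P,m\ge1$ and $qr\ge n$. In all other cases $qr=O(n)$, because $q\le n$ and $r\le n$.

In those cases, keep the anchors and use $n'=\lceil n/4\rceil$ fine variables with fields

$$h_t=1+\epsilon\big(y_{t-1}+y_{t+1}-\tfrac12\big),\qquad y_0=1,\quad y_{n'+1}=0.$$

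Here $\|J\|\le2\epsilon$. By (4.2), all values stay in $[0,3/\theta]$, and $y_t$ first becomes nonzero at time $t$. So $N\ge n/4$.

In both constructions, $|y_v|\le3/\theta$ and $|h_v(0)|\le2$. By (4.1),

$$\tau\big(\phi(0)-\phi(x^k)\big)=O(qU^2+n\nu^2).$$

Since $\delta=\nu$, the run has budget $C(n+qr)$. ∎

### 4.3 Boxes of different widths

The two penalties supply two scales. A box can supply many.

**Theorem 4.2.** *Let $m,d\ge1$ be integers, and let $\lambda>0$ and $0\le\mu\le\lambda$. In dimension $n=6md+1$, there is a box-constrained least squares run from the origin with budget $(C_1m)^d$ and $N\ge m^d$. The run agrees with the iteration based on (2.2), so it is regular.*

**E2.** Take $l=0$ and a single group. One coordinate is an anchor. Its scale and upper bound are $\nu\sqrt{n+2}$, its offset is $0$, and its field is the constant $1$. Its entry of $z$ always equals its upper bound. Hence (2.2), and therefore (2.1), holds at every step.

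Put $M=3m$ and $V=M/\epsilon^2$. The other variables are $y_{j,t,\sigma}$, with *level* $j\in[d]$, layer $t\in[M]$ and sign $\sigma=\pm1$. On level $j$, take

$$a_v=u_v=\nu V^{-(j-1)/2},\qquad o_v=\frac{\nu^2+a_v^2}{2a_v}.$$

Since $u_v\le\nu$, we have $z_v=u_v$ if $s_v>o_v$, and $z_v=0$ otherwise. The variables are thus binary, and (4.1) gives

$$y_v^+=1\iff(1-\theta)y_v+h_v(y)>0. \tag{4.3}$$

Take $H\in\{\pm1\}^{M\times m}$ with $\|H\|\le\sqrt{2M}$. Let $E$ be the $M\times M$ matrix whose columns $3i-2$, $3i-1$ and $3i$ are $2$, $1$ and $-3$ times column $i$ of $H$. Then $\|E\|\le\sqrt{28M}$.

Put $Y_{j,t}=y_{j,t,+}+y_{j,t,-}$, with $Y_{j,0}=1$ and $Y_{j,M+1}=0$. Define the input from the previous level and the feedback from the next level by

$$I_{j,t}=\sum_{t'=1}^ME_{tt'}Y_{j-1,t'}\quad(j>1),\qquad B_{j,t}=\frac1V\sum_{t',\sigma'}\sigma'E_{t't}\,y_{j+1,t',\sigma'}\quad(j<d).$$

Set $I_{1,t}=2$ and $B_{d,t}=0$. All congruences below are modulo $3$. The fields are

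$$h_{j,t,\sigma}=-2+\sigma I_{j,t}+\big[\epsilon(Y_{j,t-1}+Y_{j,t+1})+B_{j,t}-\eta_{j,t}\big], \tag{4.4}$$

where $\eta_{j,t}=\epsilon+(M-\frac12)/V$ if $j<d$ and $t\equiv2$, and $\eta_{j,t}=\epsilon/2$ otherwise.

The matrix $J$ is symmetric. Both entries joining $(j,t,\sigma)$ to $(j+1,t',\sigma')$ equal $\sigma'E_{t't}/\sqrt V$. With respect to the levels, $J$ is block tridiagonal. Its diagonal blocks have norm at most $4\epsilon$, and its other nonzero blocks have norm $2\|E\|/\sqrt V\le11\epsilon$. So $\|J\|\le26\epsilon$, and Section 4.1 applies. We also require $\epsilon\le1/12$ and $2\epsilon<1-\theta$.

*Proof of Theorem 4.2.* **Step 1: reduction to a counter.** Suppose that each level $j$ has a *front* $t_j\in\{0,\dots,M\}$. This means that $Y_{j,t}=1$ for $t\le t_j$ and $Y_{j,t}=0$ for $t>t_j$. Set $t_0=1$, and call level $j$ *enabled* if $t_{j-1}\not\equiv0$.

On level $1$, the *selected* variables are those with $\sigma=+1$. On an enabled level $j>1$, they are those with $\sigma=H_{t,\lceil t_{j-1}/3\rceil}$. Call a state *ordered* if all levels have fronts and all nonzero variables on enabled levels are selected. The initial state is ordered.

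In an ordered state, $|B_{j,t}|\le3M/V\le\epsilon/4$. The bracket in (4.4) then has absolute value at most $2\epsilon$. Each complete triple of columns of $E$ sums to zero, which leaves three cases.

**Case 1: $t_{j-1}\equiv0$.** Then $I_{j,t}=0$. By (4.3), the whole level becomes zero.

**Case 2: $t_{j-1}\equiv2$.** Then $\sigma I_{j,t}$ is $3$ on the selected variables and $-3$ on the others. Exactly the selected variables become one.

**Case 3: $t_{j-1}\equiv1$.** Then $\sigma I_{j,t}$ is $2$ on the selected variables and $-2$ on the others. The unselected variables stay zero. The field of a selected variable is the bracket in (4.4).

- In a layer $t\le t_j$, it stays one, because $2\epsilon<1-\theta$.
- In a layer $t>t_j+1$, its field is at most $-\epsilon/4$, so it stays zero.
- In layer $t_j+1$, its field is at least $\epsilon/4$, unless $j<d$ and $t_j\equiv1$.

In the exceptional situation, level $j+1$ is enabled, and column $t_j+1$ of $E$ is exactly its selected sign pattern. So $B_{j,t_j+1}=t_{j+1}/V$, and the field equals $(t_{j+1}-M+\frac12)/V$. It is positive exactly when $t_{j+1}=M$.

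The fronts therefore follow the rule

$$t_j^+=\begin{cases}
0,&t_{j-1}\equiv0,\\
M,&t_{j-1}\equiv2,\\
t_j,&t_{j-1}\equiv1,\ j<d,\ t_j\equiv1,\ t_{j+1}<M,\\
\min\{t_j+1,M\},&\text{otherwise}.
\end{cases} \tag{4.5}$$

The next state is again ordered. To see this, suppose that a level $j>1$ is enabled and nonzero after the step. Then neither $t_{j-1}$ nor $t_{j-1}^+$ is divisible by $3$. By (4.5), $\lceil t_{j-1}^+/3\rceil=\lceil t_{j-1}/3\rceil$, so the selected variables have not changed.

**Step 2: counting the steps.** Define $N_d=M$ and $N_j=m(N_{j+1}+3)$. Suppose that $t_j=\dots=t_d=0$ at some time, and that $t_{j-1}\equiv1$ from then until $t_j$ reaches $M$. We claim that this takes exactly $N_j$ steps, that each step changes the support, and that the final fronts are

$$(t_j,t_{j+1},t_{j+2},\dots)=(M,M,0,\dots).$$

Entries beyond level $d$ are omitted.

For $j=d$, the claim is immediate from (4.5). Let $j<d$, and assume the claim for $j+1$. For $i\in[m]$ and $\ast\in\{0,M\}$, rule (4.5) gives

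$$\begin{aligned}
(3i-3,\ast,0,0,\dots)&\to(3i-2,0,0,0,\dots)\xrightarrow{\,N_{j+1}\text{ steps}\,}(3i-2,M,M,0,\dots)\\
&\to(3i-1,M,0,0,\dots)\to(3i,M,0,0,\dots).
\end{aligned}$$

The induction hypothesis applies to the second arrow because $t_j$ stays at $3i-2$ until $t_{j+1}=M$. Concatenating these $m$ sequences proves the claim. Taking $j=1$ gives $N\ge N_1\ge m^d$.

**Step 3: the budget.** By (4.1),

$$\tau\big(\phi(0)-\phi(x^k)\big)\le\hat b^\top x^k-\tfrac{\nu^2}2\|x^k\|_0.$$

The anchor contributes at most $(n+2)\nu^2$. Any other nonzero variable contributes $a_v^2(\frac12+h_v(0))\le\nu^2$. Since $\delta^2=\nu^2V^{-(d-1)}$, the left side of (1.2) is at most

$$\frac{2(2n+1)}{1-\tau L}\Big(\frac{3m}{\epsilon^2}\Big)^{d-1}\le(C_1m)^d$$

for a suitable $C_1\ge1$. ∎

Any example E2 can be padded to a larger dimension with uncoupled coordinates satisfying $l_i=u_i=0$. Choosing $m$ and $d$ appropriately now matches Theorem 3.4.

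**Theorem 4.3.** *For all $R\ge n\ge n_0$, there is a regular least squares run from the origin in dimension $n$, with budget $R$ and $N\ge Re^{-C\mathcal D}$.*

*Proof.* Let $n_0=\max\{7,C_1\}$, $X=n/\ln R$ and $X_0=\max\{C_1^3,21^2\}$.

If $X\le X_0$, then $Re^{-C\mathcal D}\le1$ for $C\ge\ln(2+X_0)$. The example with $m=d=1$ suffices.

Otherwise, put $d=\lceil2\ln R/\ln X\rceil$ and $m=\lfloor R^{1/d}/C_1\rfloor$. Since $X\le n\le R$, we have $d\le3\ln R/\ln X\le6\mathcal D$. Hence $X^{1/3}\le R^{1/d}\le X^{1/2}$, and so $1\le m\le\sqrt X$. The example fits, because

$$6md+1\le21\sqrt X\,\ln R=21n/\sqrt X\le n.$$

It has budget $(C_1m)^d\le R$, and

$$N\ge m^d\ge R\,(2C_1)^{-d}\ge Re^{-6\ln(2C_1)\mathcal D}.\qquad∎$$

**Corollary 4.4.** *The following statements hold for box-constrained least squares runs from the origin, already with $\mu=0$.*

*(i) For every $n\ge13$, some run makes at least $2^{\lfloor(n-1)/12\rfloor}$ support changes.*

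*(ii) For no $\eta\in(0,1)$ does a bound of the form $N\le2^{o(n)}R^{1-\eta}$ hold for all runs with budget $R$.*

*Proof.* For (i), take $m=2$ in Theorem 4.2. For (ii), fix $m$ with $m\ge2(C_1m)^{1-\eta}$, and put $R=(C_1m)^d$. Then $N\ge2^dR^{1-\eta}$ in dimension $n=6md+1$. Let $d\to\infty$. ∎

## 5 Conclusion

We obtained matching bounds on the number of support changes of proximal iterative hard thresholding for well-conditioned losses. Without constraints, the group penalty can raise the worst case from order $n$ to order $nq$. For regular runs on arbitrary boxes, the bound of Lu and of Ye and Li improves by the factor in (1.3), and the order of that exponent is optimal. The lower bounds also apply to the number of iterations needed before the support becomes constant.

Three questions remain open here. We have not optimized the dependence on $\tau\ell$ and $\tau L$. Theorem 3.4 does not cover non-regular runs, which can occur only when $\mu>0$ and the box is not wide. Finally, the lower bound in (1.3) is informative only while $\ln R$ is at most a small multiple of $n$.

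## References

[1] T. Blumensath, M. E. Davies. Iterative thresholding for sparse approximations. *J. Fourier Anal. Appl.* 14 (2008), 629–654.

[2] Z. Lu. Iterative hard thresholding methods for $l_0$ regularized convex cone programming. *Math. Program.* 147 (2014), 125–154. arXiv:1211.0056.

[3] Y. Ye, Q. Li. Proximal iterative hard thresholding algorithm for sparse group $\ell_0$-regularized optimization with box constraints. arXiv:2506.00196 (2025).

[4] Y. Hu, J. Lu, X. Yang, K. Zhang. Iterative mix thresholding algorithm with continuation technique for mix sparse optimization and application. *J. Global Optim.* (2025).

[5] W. Li, W. Bian, K.-C. Toh. Difference-of-convex algorithms for a class of sparse group $\ell_0$ regularized optimization problems. *SIAM J. Optim.* 32 (2022). arXiv:2109.05251.

[6] X. Zhang, X. Zhang. An accelerated proximal iterative hard thresholding method for $\ell_0$ minimization. arXiv:1709.01668 (2017).

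[7] J. M. M. Brito, F. Lara, Y. Yuan. A proximal gradient method for nonconvex nonsmooth optimization with applications. arXiv:2610.32750 (2026).

[8] Z. Xia, M. Tao, G. Yin. KL-guided support selection and subspace cubic Newton methods for sparse optimization. arXiv:2611.22940 (2026).

[9] J. Mairal, B. Yu. Complexity analysis of the Lasso regularization path. *Proc. ICML* (2012).

[10] A. Haken, M. Luby. Steepest descent can take exponential time for symmetric connection networks. *Complex Systems* 2 (1988), 191–196.

[11] E. Goles, S. Martínez. Exponential transient classes of symmetric neural networks for synchronous and sequential updating. *Complex Systems* 3 (1989), 589–597.

[12] P. Orponen. On the computational power of discrete Hopfield nets. *Proc. ICALP*, Lecture Notes in Computer Science 700 (1993).

[13] A. Beck, N. Hallak. Optimization problems involving group sparsity terms. *Math. Program.* 178 (2019), 39–67.

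[14] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer (2004).
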